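# The best worst-case loss ratio of model selection criteria in high-dimensional multivariate linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Gaussian multivariate linear regression with $n$ observations, $k$ explanatory variables and $p$ responses. Each response may have its own model, and $p/(n-k)\to c\in(0,1)$. The modified $C_p$ ($MC_p$) is known to be asymptotically efficient when the number of candidates is subexponential in $n$, a condition that fails as soon as every response has two options. We drop this condition, keep the other regularity conditions, and find the smallest ratio of selected loss to best loss that a criterion can guarantee when $k\to\infty$. A criterion here is any score of a model and the data that does not depend on the candidate list. The worst-case ratio of $MC_p$ is $(1+\sqrt c)/(1-\sqrt c)$, and this is optimal if and only if $c\le 1/4$. For $c>1/4$ the optimal ratio is $4\tau(1+\tau)$, where $\tau>1/2$ solves $(1+\tau)e^{1-2\tau}=2(1-c)$. It grows only like $\log^2\{1/(1-c)\}$, and an average of $MC_p$ over nested sets of responses attains it. Under one further condition, a tuning-free maximum over these sets also attains it and remains efficient on subexponential lists.

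*Key words:* Asymptotic efficiency; Bartlett decomposition; High-dimensional asymptotics; Minimax optimality; Variable selection.

## 1 Introduction

A selection method is asymptotically efficient if the model it selects predicts as well as the best candidate, to first order. For a single response, Mallows' $C_p$ (Mallows 1973) has this property under broad conditions (Shibata 1983, Li 1987, Shao 1997). With many responses, the loss involves a covariance matrix that cannot be estimated consistently in operator norm. Much of the work in this setting concerns recovery of a true model (Fujikoshi, Sakurai and Yanagihara 2014, Bai, Fujikoshi and Hu 2018).

Efficiency was studied by Yanagihara (2020), who assumed that a candidate is true, and by Imori (2023), who did not. Imori proved that the modified $C_p$ ($MC_p$) of Fujikoshi and Satoh (1997) exhibits asymptotic loss efficiency (ALE) and asymptotic mean efficiency (AME) when the number $p$ of responses is proportional to the sample size $n$. His framework lets each response have its own model, and his theorems require $e^{o(n)}$ candidates. These two features conflict, because two options per response already give $2^p$ candidates.

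This raises a question that, to our knowledge, has not been addressed. If the bound on the number of candidates is removed, what loss ratio can a criterion still guarantee, and is $MC_p$ still the criterion to use?

We answer it under Imori's remaining conditions, with the number $k$ of explanatory variables diverging. Let $c\in(0,1)$ be the limit of $p/(n-k)$. Then $MC_p$ is minimax among all criteria that do not depend on the candidate list exactly when $c\le1/4$. As $c\to1$, its worst-case ratio grows like $4/(1-c)$, whereas the optimal ratio grows like $\log^2\{1/(1-c)\}$. An optimal criterion is obtained by computing $MC_p$ from the first $j$ responses and combining the results over $j$. The lower bound covers AIC, BIC, cross-validation, and $C_p$ with any ridge, shrinkage or sparse covariance estimator.

Several earlier ideas are related. Weighting the Cholesky factor of a Wishart matrix goes back to James and Stein (1961). Our least favorable prior is a bounded-condition-number version of the Hunt–Stein argument for the triangular group (see Kiefer 1957). Donoho and Ghorbani (2018) optimized a related spectral loss, for spiked covariance matrices and orthogonally equivariant estimators. Solnon, Arlot and Bach (2012) gave oracle inequalities with an estimated noise covariance, but not optimal constants for proportional $p$. Our spectral calculation rests on Lehner (1999) and on Bandeira, Cipolloni, Schröder and van Handel (2024).

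Section 2 sets out the framework. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 compares the constants, and Section 6 concludes. Proofs are in the Supplementary materials.

## 2 Model selection framework

### 2.1 True and candidate models

Let $X$ be a non-stochastic $n\times k$ matrix of full rank, and let
$$Y=\Gamma_*+\mathcal E\Lambda^\top,\qquad \Sigma_*=\Lambda\Lambda^\top .$$
Here $Y=(Y_1,\dots,Y_p)$ is $n\times p$, the entries of $\mathcal E$ are independent $N(0,1)$, and $\Lambda$ is the lower triangular Cholesky factor of the unknown matrix $\Sigma_*$. Both $k$ and $p$ depend on $n$.

A model is $M=(M_1,\dots,M_p)$ with $\emptyset\ne M_i\subset\{1,\dots,k\}$. Let $k_{M_i}$ be the size of $M_i$, and let $P_{M_i}$ project onto the corresponding columns of $X$. The fitted mean is $\hat\Gamma(M)=(P_{M_1}Y_1,\dots,P_{M_p}Y_p)$. The list of candidates is $\mathcal M_n$.

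We write $P_F$ for the projection onto all columns of $X$, and put $m=n-k$ and $S=Y^\top(I-P_F)Y/m$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or operator) norm and the Frobenius norm.

### 2.2 Loss and risk functions

The loss and the risk are
$$L_n(M)=\|(\hat\Gamma(M)-\Gamma_*)\Lambda^{-\top}\|_F^2,\qquad R_n(M)=E\,L_n(M).$$
Their minimizers over $\mathcal M_n$ are $M_L^*$ and $M_R^*$, and $R_n^*=R_n(M_R^*)$. Define
$$A(M)=(\Lambda^{-1}\otimes I_n)\,\mathrm{diag}(P_{M_1},\dots,P_{M_p})\,(\Lambda\otimes I_n).$$
Its singular values do not depend on the choice of square root of $\Sigma_*$. The nonzero ones are at least one, because $A(M)$ is idempotent. Hence $R_n(M)\ge\|A(M)\|_F^2\ge p$.

### 2.3 Selection methods and loss ratios

A *criterion* is any measurable real function of $(M,Y,X)$. It may depend on $n,k,p$, but not on $\mathcal M_n$. It selects its minimizer $\hat M_n$ over $\mathcal M_n$, with ties broken by a fixed ordering of all models. For $\rho\ge1$ we consider the guarantees
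$$\Pr\{L_n(\hat M_n)\le(\rho+\varepsilon)L_n(M_L^*)\}\to1\quad\text{for all }\varepsilon>0,\tag{1}$$
$$\limsup_{n\to\infty}E\,L_n(\hat M_n)/R_n^*\le\rho.\tag{2}$$
ALE is (1) with $\rho=1$. AME means that the ratio in (2) tends to one.

Let $S_j$ be the leading $j\times j$ block of $S$, and let $\Delta_j(M)$ consist of the first $j$ columns of $P_FY-\hat\Gamma(M)$. Put
$$MC_p^{(j)}(M)=\alpha_j\,\mathrm{tr}\{\Delta_j(M)S_j^{-1}\Delta_j(M)^\top\}+2\sum_{i\le j}k_{M_i}-kj,\qquad \alpha_j=1-\frac{j+1}{m}.$$
This is $MC_p$ for the first $j$ responses. In particular, $MC_p^{(p)}$ selects the same model as $MC_p$.

## 3 Worst-case efficiency of $C_p$-type criteria

Conditions (C1)–(C6) are those of Imori (2023), restricted to $c_p>0$.

- **(C1)** $k/n\to c_k\ge0$ and $p/n\to c_p>0$, with $c_k+c_p<1$. We put $c=c_p/(1-c_k)$.
- **(C2)** $\omega_n:=\|(I-P_F)\Gamma_*\Lambda^{-\top}\|^2=o(n)$.
- **(C3)** $\|A(M)\|\le C_A$ for all $M\in\mathcal M_n$, where $C_A$ is a constant.
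- **(C4)** $\sum_{M\in\mathcal M_n}\delta^{R_n(M)}\to0$ for every $\delta\in(0,1)$.
- **(C5)** $\log\#(\mathcal M_n)=o(n)$.
- **(C6)** $\max_{M\in\mathcal M_n}R_n(M)/R_n^*=O(\exp(n^{\gamma_0}))$ for some $\gamma_0\in(0,1)$.

Condition (C4) compares the size of the list with the risks, and is needed in the classical theory even for known covariance. Condition (C5) enters because the covariance is estimated, and it is the one we remove. For one of our criteria we also use

- **(C7)** $nk(\log n+k\omega_n)=o\{(R_n^*)^2\}$.

Since $R_n^*\ge p$, (C7) follows from (C1) and (C2) if $k$ is bounded. It also holds if the full model is true and $k=o(n/\log n)$.

Define
$$\rho_0(c)=\frac{1+\sqrt c}{1-\sqrt c},\qquad \rho_*(c)=\begin{cases}\rho_0(c),&c\le1/4,\\ 4\tau(1+\tau),&c>1/4,\end{cases}$$
where for $c>1/4$ the number $\tau>1/2$ is the unique solution of
$$(1+\tau)e^{1-2\tau}=2(1-c).\tag{3}$$
For $c\le1/4$ let $\theta=c$. For $c>1/4$ let
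$$\theta=t(\max\{1,\zeta\}),\qquad t(y)=1-\frac{2(1-c)e^{y-1}}{1+y},\qquad \zeta\sim U(0,2\tau).\tag{4}$$
The averaged criterion and the maximum criterion are
$$AMC_p(M)=E_\theta\,MC_p^{(\lceil p\theta/c\rceil)}(M),\qquad XMC_p(M)=\max_{1\le j\le p}MC_p^{(j)}(M).$$
The expectation is over $\theta$ only, so $AMC_p$ is a deterministic weighted average. The order of the responses is arbitrary but fixed in advance.

**Theorem 3.1.** *Suppose that (C1)–(C4) hold. Then (1) holds*

*(i) for $MC_p$ with $\rho=\rho_0(c)$;*

*(ii) for $AMC_p$ with $\rho=\rho_*(c)$;*

*(iii) for $XMC_p$ with $\rho=\rho_*(c)$, provided that (C7) holds.*

*If (C6) also holds, then (2) holds in each case with the same $\rho$.*

The maximum criterion has no tuning parameter, and it loses nothing asymptotically on small lists.

**Theorem 3.2.** *Under (C1)–(C5) and (C7), $XMC_p$ exhibits ALE. If (C6) also holds, it exhibits AME.*

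## 4 Asymptotic inefficiency of arbitrary criteria

The constants in Theorem 3.1 cannot be reduced, even for a true full model and a well-conditioned covariance matrix.

**Theorem 4.1.** *Fix dimensions satisfying (C1) with $k\to\infty$. For every criterion and every $\varepsilon>0$, there is a sequence $(X,\Gamma_*,\Sigma_*,\mathcal M_n)$ with the following properties.*

*(a) Conditions (C2)–(C4), (C6) and (C7) hold, $\omega_n=0$, and $\log\#(\mathcal M_n)=O(n)$. The eigenvalues of $\Sigma_*$ are bounded away from zero and infinity.*

*(b) We have*
$$\Pr\left\{\frac{L_n(\hat M_n)}{L_n(M_L^*)}\ge\rho_*(c)-\varepsilon\right\}\to1,\qquad\liminf_{n\to\infty}\frac{E\,L_n(\hat M_n)}{R_n^*}\ge\rho_*(c)-\varepsilon .$$

**Theorem 4.2.** *For $MC_p$, Theorem 4.1 holds with $\rho_0(c)$ in place of $\rho_*(c)$ and with $\Sigma_*=I_p$.*

The *worst-case ratio* of a criterion is the infimum of those $\rho$ for which (1) holds along every sequence satisfying (C2)–(C4).

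**Corollary 4.3.** *Suppose that (C1) holds and $k\to\infty$. The smallest worst-case ratio of any criterion is $\rho_*(c)$, and $AMC_p$ attains it. The criterion $MC_p$ attains it if and only if $c\le1/4$.*

*Proof.* It remains to show that $\rho_*<\rho_0$ for $c>1/4$. The function $4\rho/(1+\rho)^2$ decreases on $[1,\infty)$ and equals $1-c$ at $\rho_0$. By (3), the claim is therefore equivalent to $32\tau e^{2\tau-1}(1+2\tau)^{-4}>1$. The left side equals one at $\tau=1/2$, and its logarithmic derivative is $(1-2\tau)^2/\{\tau(1+2\tau)\}$. □

The proof of Theorem 4.1 explains the threshold. It hides one good model among bad ones whose estimated biases resemble its own. Let $\mu(t)$ be the squared Mahalanobis bias of the good model on the first $tm$ responses, in units where the bad models have total squared bias one. To imitate the bias that $MC_p$ underestimates most, one needs $\mu(t)=t(1-t)/(t+\sqrt c)^2$. But $\mu$ must be nondecreasing on $[0,c]$, and this function is nondecreasing there only when $c\le1/4$.

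## 5 Numerical comparison

Table 1 evaluates the two constants from their formulas. By (3), $2\tau\sim\log\{1/(1-c)\}$ as $c\to1$. Hence
$$\rho_*(c)\sim\log^2\frac1{1-c},\qquad\rho_0(c)\sim\frac4{1-c}.$$

Table 1: Worst-case loss ratios.

| $c$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|---|
| $\rho_0$ ($MC_p$) | 1.92 | 3 | 5.83 | 13.9 | 38.0 | 398 |
| $\rho_*$ (optimal) | 1.92 | 3 | 5.67 | 11.3 | 20.6 | 52.9 |

## 6 Conclusions

Under (C1)–(C4) with $k\to\infty$, the best loss ratio that a criterion can guarantee is $\rho_*(c)$. Up to $c=1/4$, no other criterion has a better guarantee than $MC_p$. Beyond that point, nested sets of responses give a strict improvement.

These are asymptotic worst-case statements for Gaussian errors. The least favorable examples use nearly collinear explanatory variables, strong signals and specially chosen lists, so the ratio in a given problem can be much smaller. Theorem 4.1 does not cover rules whose score depends on the list itself, and we have not determined the optimal constant for such rules.

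## A Supplementary materials

### A.1 Preliminaries

The letters $K$ and $\kappa$ denote positive constants independent of $n$, $j$ and $M$. Statements are for large $n$. We write "w.o.p." for "with probability at least $1-Ke^{-\kappa n}$", and put $t_i=ci/p$.

Let the columns of $F_\perp$ be an orthonormal basis of the range of $I-P_F$. Put $H=F_\perp^\top\mathcal E$, and write $H^\top H/m=TT^\top$ in Cholesky form. By Bartlett's decomposition (Muirhead 1982), the entries of $T$ are independent, with $mT_{ii}^2\sim\chi^2_{m-i+1}$ and $T_{il}\sim N(0,1/m)$ for $i>l$.

For each $\varepsilon>0$, the singular values of $T$ lie within $\varepsilon$ of $[1-\sqrt c,1+\sqrt c]$ w.o.p. (Wainwright 2019, Chapter 6). Let $E_n$ be the event that they lie in $[(1-\sqrt c)/2,3]$. With $T_j$ the leading $j\times j$ block and $I^{(j)}=I_j\oplus O$, define
$$V_j=\alpha_j\{(T_jT_j^\top)^{-1}\oplus O\}=\alpha_jT^{-\top}I^{(j)}T^{-1}.\tag{5}$$
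Then $EV_j=I^{(j)}$, and $\|V_j\|\le K$ on $E_n$.

We use two known inequalities. First, for a standard normal vector $z$ and a symmetric matrix $B$ (Imori 2023, Lemma A.3),
$$\Pr(|z^\top Bz-\mathrm{tr}B|\ge s)\le2\exp\{-\min(s^2/\|B\|_F^2,\,s/\|B\|)/8\}.\tag{6}$$

Second, let $\mathcal X$ be an $N\times N$ self-adjoint Gaussian matrix with mean $\mathcal X_0$. Put
$$\mathcal F(Z)=Z^{-1}+\mathcal X_0+E\{(\mathcal X-\mathcal X_0)Z(\mathcal X-\mathcal X_0)\},\qquad\lambda_{\rm free}=\inf_{Z\succ0}\lambda_{\max}(\mathcal F(Z)).$$
Let $\sigma^2=\|E(\mathcal X-\mathcal X_0)^2\|$, and let $\nu^2$ be the norm of the covariance matrix of the entries of $\mathcal X$. Corollary 2.3 of Bandeira et al. (2024) and Lehner's formula, their equation (1.6), give a universal $K$ such that
$$\Pr\{|\lambda_{\max}(\mathcal X)-\lambda_{\rm free}|>K(\nu\sigma)^{1/2}(\log N)^{3/4}+K\nu s\}\le e^{-s^2}.\tag{7}$$

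**Lemma A.1.** *For every deterministic $p\times p$ matrix $N$, every $j\le p$ and every $s>0$,*
$$\Pr\big(\{|\mathrm{tr}\,N(V_j-I^{(j)})|>s\|N\|_F/\sqrt n\}\cap E_n\big)\le Ke^{-\kappa s^2}.$$

*Proof.* We may take $N$ symmetric and supported on the leading block, with $\|N\|_F=\sqrt n$. The resolvent identity shows that $f(H)=\mathrm{tr}\,NV_j$ is $K$-Lipschitz on $E_n$ in the Frobenius norm. Extend it to a $K$-Lipschitz function $\tilde f$ of all matrices. Then $\tilde f$ has Gaussian concentration about its mean.

The inverse Wishart moments (von Rosen 1988) give
$$\mathrm{Var}\,f=\frac{2(\mathrm{tr}N)^2+2(m-j-1)\,\mathrm{tr}N^2}{(m-j)(m-j-3)}\le K.$$
Since $f=\tilde f$ on $E_n$, Chebyshev's inequality yields $|Ef-E\tilde f|\le K$. The lemma follows. □

### A.2 The extremal functions

Write $u=u(t)=1-t$. Call $h\in C^1[0,c]$ *admissible* if $h(0)=1$ and $h'>0$. For such $h$, put
$$d_h(t)=\frac{h(t)^2}{h'(t)}+2\int_t^ch+(1-c)h(c),\qquad D_h=\mathrm{diag}(d_h(t_1),\dots,d_h(t_p)).$$

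If $c\le1/4$, set $\tau=\sqrt c$ and $t_0=c$. If $c>1/4$, set $t_0=\tau/(1+2\tau)$. In the latter case (3) shows that $t(\cdot)$ in (4) decreases from $c$ to $t_0$ on $[1,2\tau]$. Its inverse $y(t)$ satisfies $uyy'=-(1+y)$. Define $x$, $g$ and $\phi$ by
$$(x,g,\phi)=\begin{cases}\left(t+\tau,\ 1+\dfrac t\tau,\ \dfrac t{(t+\tau)^2}\right),&0\le t\le t_0,\\[2ex]\left(uy,\ \dfrac{2(1+\tau)}{1+y},\ \dfrac1{\rho_*u}\right),&t_0<t\le c,\end{cases}$$
and put $\mu=u\phi$.

**Lemma A.2.** *The function $g$ is admissible, with $g/g'=x$. The function $\phi$ is $C^1$, with $\phi(0)=0$ and $\phi'>0$. The function $\mu$ is nondecreasing, with $\mu(c)=1/\rho_*$. Moreover,*
$$(x^2\phi')'+2x\phi'+2\phi=0,\qquad(x^2\phi')(0)=1,\qquad(x^2\phi')(c)=(1-c)\phi(c),\tag{8}$$
$$d_g(t)=\rho_*\,E\{(1-\theta)1(\theta\ge t)\}.\tag{9}$$

*Proof.* On $[0,t_0]$ we have
$$x^2\phi'=\frac{\tau-t}{\tau+t},\qquad\mu'=\frac{\tau-(1+2\tau)t}{(t+\tau)^3}\ge0.$$
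On $(t_0,c]$ we have $x^2\phi'=y^2/\rho_*$ and $\mu=1/\rho_*$.

When $c>1/4$, the two definitions agree at $t_0$. There $y=2\tau$, $x=2\tau(1+\tau)/(1+2\tau)$, $g=2(1+\tau)/(1+2\tau)$, $\mu=1/\{4\tau(1+\tau)\}$ and $\mu'=0$. When $c\le1/4$, both $\mu(c)$ and $(x^2\phi')(c)$ equal $(1-\tau)/(1+\tau)$. Differentiation, using $uyy'=-(1+y)$ and $y(c)=1$, now gives $g/g'=x$ and (8).

Finally, $d_g'=g(x'-1)$. This vanishes on $(0,t_0)$ and equals $2(1+\tau)uy'$ on $(t_0,c)$. Also $d_g(c)=g(c)\{x(c)+1-c\}$, which is $\rho_0(1-c)$ if $c\le1/4$ and $2(1+\tau)(1-c)$ otherwise. Integrating and comparing with (4) gives (9). □

### A.3 A spectral bound for the Bartlett factor

**Lemma A.3.**

*(a) For every admissible $h$ and every $\varepsilon>0$, we have $T^\top T\preceq D_h+\varepsilon I$ w.o.p.*

*(b) There is a random vector $v$ such that $\|Tv\|\to1$ and $\sum_{i:t_i\le t}v_i^2\to\phi(t)$ in probability, for every $t\in[0,c]$.*

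*Proof.* Replacing $T_{ii}$ by $\sqrt{1-t_i}$ changes $T$ by at most $\varepsilon$ in norm w.o.p. We may therefore assume this replacement. Put
$$\mathcal X=\begin{pmatrix}-I&T\\T^\top&-D_h\end{pmatrix}.$$
Its quadratic form at $(w,v)$ is
$$-\|w-Tv\|^2+v^\top(T^\top T-D_h)v.\tag{10}$$
Here $\sigma\le1$ and $\nu^2\le2/m$. By (7), $|\lambda_{\max}(\mathcal X)-\lambda_{\rm free}|\le\varepsilon$ w.o.p.

Let $Z^{(i)}$ denote the $2\times2$ principal submatrix of $Z$ on the indices $(i,p+i)$. Then
$$\mathcal F(Z)^{(i)}=(Z^{-1})^{(i)}+\mathcal X_0^{(i)}+\frac1m\,\mathrm{diag}\Big(\sum_{l<i}Z^{(l)}_{22},\ \sum_{l>i}Z^{(l)}_{11}\Big).\tag{11}$$
If $Z$ is the direct sum of its blocks $Z^{(i)}$, then $\mathcal F(Z)$ is the direct sum of the blocks (11).

*Part (a).* With $x_h=h/h'$, define
$$Z_h=\frac1{x_h}\begin{pmatrix}h(x_h+u)&\sqrt u\\\sqrt u&1/h\end{pmatrix}\succ0,\qquad Z_h^{-1}=\begin{pmatrix}1/h&-\sqrt u\\-\sqrt u&h(x_h+u)\end{pmatrix}.$$
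Integration gives
$$\int_0^t(Z_h)_{22}=1-\frac1{h(t)},\qquad\int_t^c(Z_h)_{11}=d_h(t)-h(t)\{x_h(t)+u(t)\}.$$
Take $Z$ to be the direct sum of the matrices $Z_h(t_i)$. Then (11) is $o(1)$ uniformly in $i$, so $\lambda_{\rm free}\le o(1)$. Putting $w=Tv$ in (10) proves (a).

*The bound is tight for $h=g$.* Define
$$\psi=g^2(x^2\phi'-u\phi),\qquad\Phi=\mathrm{diag}(\phi,\psi),\qquad\Psi=Z_g\Phi Z_g.$$
By (8), $\psi(c)=0$ and $\psi'=-g^2\{(1+2u/x)\phi+u\phi'\}\le0$. Hence $\Phi,\Psi\succeq0$. Multiplying out gives $\Psi_{11}=-\psi'$ and $\Psi_{22}=\phi'$.

Take any $Z\succ0$ with $\lambda:=\lambda_{\max}(\mathcal F(Z))\le0$. From (11) at $i=1$ and $i=p$, we get $m^{-1}\sum_{1<i<p}\mathrm{tr}Z^{(i)}\le K$.

Multiply (11) by $\Psi_i=\Psi(t_i)$, take traces, and sum over $1<i<p$. Use $(Z^{-1})^{(i)}\succeq(Z^{(i)})^{-1}$, drop the nonnegative terms with $l\in\{1,p\}$, and interchange the sums. Since $\int_t^c\Psi_{11}=\psi(t)$ and $\int_0^t\Psi_{22}=\phi(t)$, we obtain
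$$\frac\lambda m\sum_i\mathrm{tr}\Psi_i\ge\frac1m\sum_i\Big[\mathrm{tr}\,\Psi_i\mathcal X_0^{(i)}+\mathrm{tr}\,\Phi(t_i)\{Z_g(t_i)(Z^{(i)})^{-1}Z_g(t_i)+Z^{(i)}\}\Big]-o(1),$$
uniformly in $Z$.

For positive definite $B$ and $B_0$, we have $B_0B^{-1}B_0+B\succeq2B_0$. The right side is therefore smallest at $Z^{(i)}=Z_g(t_i)$. There it is $o(1)$, by reversing the interchange and using part (a)'s calculation. Since $m^{-1}\sum_i\mathrm{tr}\Psi_i$ has a positive limit, $\lambda_{\rm free}\ge-o(1)$. Together with (10) and (a), this gives $\lambda_{\max}(T^\top T-D_g)\to0$ in probability.

*Part (b).* We identify the top eigenvector by perturbation, a device also used by Bandeira et al. (2024). Let $v$ be that eigenvector, scaled so that $v^\top D_gv=1$. Then $\|v\|\le K$ and $\|Tv\|\to1$ in probability. For $h\in C^1[0,c]$, put
$$\mathcal Lh=2xh-x^2h'+2\int_t^ch+(1-c)h(c).$$
We have $\mathcal Lg=d_g$. Integration by parts and (8) give $\int_0^c(\mathcal Lh)\,d\phi=h(0)$.

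Suppose that $h(0)=0$ and that $|s|$ is small. Then $g+sh$ is admissible and $d_{g+sh}=d_g+s\mathcal Lh+O(s^2)$. Part (a) gives
$$s\sum_i(\mathcal Lh)(t_i)v_i^2\ge-Ks^2-o_p(1).$$
Using both signs of $s$, we see that the sum tends to zero in probability. For general $h$, apply this to $h-h(0)g$ to obtain
$$\sum_i(\mathcal Lh)(t_i)v_i^2\xrightarrow{p}h(0)=\int_0^c(\mathcal Lh)\,d\phi.$$
Every continuous function $f$ equals $\mathcal Lh$ for some $h$. Indeed, it suffices to solve the linear equation $x^2h'=2xh+2\int_t^ch-f$ backward from $h(c)=0$. This proves (b). □

### A.4 Proofs of Theorems 3.1 and 3.2

The first step follows Li (1987) and Imori (2023), except that we keep the estimated weight matrix in the leading term. Write $A=A(M)$, and put
$$e=\mathrm{vec}(P_F\mathcal E),\qquad b=(I-A)\,\mathrm{vec}(P_F\Gamma_*\Lambda^{-\top}),\qquad\ell_0=\|(I-P_F)\Gamma_*\Lambda^{-\top}\|_F^2.$$
Then $L_n(M)=\ell_0+\|b-Ae\|^2$. Define $p\times p$ matrices $Q_M\succeq0$ and $N_M$ by requiring, for all $V$,
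$$\mathrm{tr}\,VQ_M=\mathrm{tr}(V\otimes I_n)(bb^\top+AA^\top),\qquad\mathrm{tr}\,VN_M=\mathrm{tr}(V\otimes I_n)A.$$
Thus $R_n(M)=\ell_0+\mathrm{tr}Q_M$. The matrix $N_M=\Lambda^{-1}\mathrm{diag}(k_{M_i})\Lambda$ is triangular, and
$$\mathrm{tr}\,I^{(j)}N_M=\sum_{i\le j}k_{M_i},\qquad\|N_M\|_F^2\le nR_n(M),\qquad|\mathrm{tr}\,VN_M|\le\|V\|R_n(M).\tag{12}$$
The first bound is the Cauchy–Schwarz inequality. The second holds because the nonzero singular values of $A$ are at least one.

Let $\tilde V_j=\alpha_j\Lambda^\top(S_j^{-1}\oplus O)\Lambda$. It is independent of $e$, and on $E_n$ we have $\|\tilde V_j-V_j\|\le K(\omega_n/n)^{1/2}$. Put $\mathbf V=\tilde V_j\otimes I_n$ and $\xi_j=e^\top\mathbf Ve-kj$, which does not depend on $M$. Then
$$MC_p^{(j)}(M)-\xi_j=b^\top\mathbf Vb+2e^\top(I-A)^\top\mathbf Vb+e^\top(A^\top\mathbf VA-2\mathbf VA)e+2\sum_{i\le j}k_{M_i}.$$
Its conditional mean given $H$ is $\mathrm{tr}\,\tilde V_jQ_M-2\,\mathrm{tr}(\tilde V_j-I^{(j)})N_M$.

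On $E_n$, by (C3), the linear term has conditional variance at most $KR_n(M)$. The quadratic form has operator norm at most $K$ and squared Frobenius norm at most $KR_n(M)$. Fix $\varepsilon>0$. Apply the normal tail bound, (6), (12), (C2), and Lemma A.1 with $s$ of order $\varepsilon R_n(M)^{1/2}$. They show that
$$|MC_p^{(j)}(M)-\xi_j-\mathrm{tr}\,V_jQ_M|\le\varepsilon R_n(M),\qquad|L_n(M)-R_n(M)|\le\varepsilon R_n(M)\tag{13}$$
on $E_n$, except with probability $Ke^{-\kappa R_n(M)}$. Since $R_n(M)\ge p$, condition (C4) implies that (13) holds w.o.p. simultaneously for all $j$ and $M$.

Also $\|Q_M\|_F\le R_n(M)$. Lemma A.1 therefore gives, w.o.p.,
$$\mathrm{tr}\,V_jQ_{M_R^*}\le\mathrm{tr}\,Q_{M_R^*}+\varepsilon R_n^*\quad\text{for all }j.\tag{14}$$

**The two linear criteria.** For $MC_p$, we have $V_p\succeq(\rho_0+\varepsilon)^{-1}I$ w.o.p., because $(1-c)/(1+\sqrt c)^2=1/\rho_0$.

For $AMC_p$, put $\bar V=E_\theta V_{\lceil p\theta/c\rceil}$. By (5) and (9),
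$$\bar V=T^{-\top}\bar DT^{-1},\qquad\|\bar D-D_g/\rho_*\|\to0,$$
where $\bar D$ is deterministic and diagonal. Lemma A.3(a) gives $\bar V\succeq(\rho_*+\varepsilon)^{-1}I$ w.o.p.

In either case, compare the criterion at $\hat M_n$ and at $M_R^*$. The terms $\xi_j$ cancel. Using (13) and (14), and adding $\ell_0/(\rho+\varepsilon)\le\ell_0$, we obtain w.o.p.
$$\{(\rho+\varepsilon)^{-1}-\varepsilon\}R_n(\hat M_n)\le(1+2\varepsilon)R_n^*.\tag{15}$$
The second inequality in (13) now gives (1).

For (2), note that every loss is at most $2\max_MR_n(M)+2C_A^2\|\mathcal E\|_F^2$. By (C6) and the Cauchy–Schwarz inequality, an event of probability $Ke^{-\kappa n}$ contributes $o(R_n^*)$ to the expected loss.

**The maximum criterion.** We have $XMC_p\ge AMC_p$, and (14) controls all $j$ at $M_R^*$. Hence (15) holds with $\rho=\rho_*$ and with $2\max_j|\xi_j|$ added on the right. Write
$$\xi_j=(e^\top\mathbf Ve-k\,\mathrm{tr}\tilde V_j)+k(\mathrm{tr}V_j-j)+k\,\mathrm{tr}(\tilde V_j-V_j).$$
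By (6), Lemma A.1 and (C7),
$$E\big\{\max_j|\xi_j|\,1(E_n)\big\}\le K\{(nk\log n)^{1/2}+k(n\omega_n)^{1/2}\}=o(R_n^*).$$
This completes the proof of Theorem 3.1.

Under (C5), Lemma A.1 and a union bound give $|\mathrm{tr}(V_p-I)Q_M|\le\varepsilon R_n(M)$ for all $M$, w.o.p. Since $XMC_p\ge MC_p^{(p)}$, the same argument yields (1), and under (C6) also (2), with $\rho=1$. Finally, (13) gives $\liminf EL_n(\hat M_n)/R_n^*\ge1$. This proves Theorem 3.2. □

### A.5 Proof of Theorem 4.1

In this section, $K$ depends only on $c$, and $\varepsilon$ is small. For an integer $J$, put $s_j=cj/J$ and divide the coordinates into blocks $\mathcal I_j=\{i:s_{j-1}<t_i\le s_j\}$.

We first construct a prior on $\Lambda$ under which $T$ is close to a matrix independent of the observed Cholesky factor.

**Lemma A.4.** *For every $\varepsilon>0$, there are constants $J$ and $K_\varepsilon$, a random unit lower triangular matrix $\Lambda$ independent of $T$, and a random matrix $T'$, with the following properties.*

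*(a) $T'$ is block lower triangular, with diagonal blocks $(1-s_j)^{1/2}I$ and independent $N(0,1/m)$ entries below them.*

*(b) $T'$ is independent of $\hat\Lambda=\Lambda T$.*

*(c) With probability tending to one, $\|T-T'\|\le\varepsilon$ and $\|\Lambda\|,\|\Lambda^{-1}\|\le K_\varepsilon$.*

*Proof.* The strictly lower triangular part of a diagonal block of $T$ has norm at most $KJ^{-1/2}$ with probability tending to one. This follows from Jensen's inequality, by comparison with a full Gaussian block, and from concentration. Choose $J$ so large that the diagonal blocks of $T$ are within $\varepsilon/2$ of those in (a).

Use the subscript $(j,<j)$ for the part of block row $j$ to the left of the diagonal block. Use $(<j)$ for the leading submatrix on the first $j-1$ blocks. Let $U=\Lambda^{-1}$ be block lower triangular, with identity diagonal blocks and $U_{j,<j}=\beta_jG_j$. The $G_j$ have independent $N(0,1/m)$ entries and are independent of $T$. The constants $\beta_j$ are chosen below.

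Put $B_j=\beta_j\hat\Lambda_{<j}$. From $U\hat\Lambda=T$ we get
$$\hat\Lambda_{j,<j}=T_{j,<j}-G_jB_j,\qquad\hat\Lambda_{jj}=T_{jj}.$$
Define
$$T'_{j,<j}=(T_{j,<j}+G_jB_j^{-\top})(I+B_j^{-1}B_j^{-\top})^{-1/2}.$$
Condition on the earlier block rows of $T$ and $U$. Then $T'_{j,<j}$ has independent $N(0,1/m)$ entries. It is jointly Gaussian with $\hat\Lambda_{j,<j}$ and uncorrelated with it, and the pair is independent of $T_{jj}$. The conditional law of block row $j$ of $\hat\Lambda$ depends only on $\hat\Lambda_{<j}$. Induction on $j$ proves (a) and (b).

With probability tending to one,
$$\|B_j^{-1}\|\le\|T^{-1}\|\,\|U_{<j}\|/\beta_j\le K\Big(1+\sum_{l<j}\beta_l\Big)\Big/\beta_j.$$
Choose $\beta_2,\dots,\beta_J$ successively so large that $\|T'_{j,<j}-T_{j,<j}\|\le\varepsilon/(2J)$. Since $(U-I)^J=O$, both $U$ and $U^{-1}$ have bounded norm. □

**Step 1: two uniformly distributed vectors.** Define the product of spheres
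$$\mathbb S=\{v:\|v_{\mathcal I_j}\|^2=\phi(s_j)-\phi(s_{j-1})\text{ for all }j\}.$$
Let $z$ be independent of the matrices in Lemma A.4. Give it independent centered normal coordinates, with variance $\{\mu(s_j)-\mu(s_{j-1})\}/\#\mathcal I_j$ in block $j$. This is possible because $\mu$ is nondecreasing. Then $\|z\|^2\to1/\rho_*$ in probability.

Write $z_{[l]}$ for the first $l$ coordinates of $z$. The first $l$ coordinates of $T^{-1}z$ have squared norm $z_{[l]}^\top(T_lT_l^\top)^{-1}z_{[l]}$. This is distributed as $m\|z_{[l]}\|^2/\chi^2_{m-l+1}$ (Muirhead 1982, Theorem 3.2.12). Since $\mu/u=\phi$, the distance from $T^{-1}z$ to $\mathbb S$ tends to zero in probability.

Let $v^0$ be the point of $\mathbb S$ nearest to $T'^{-1}z$. For every block diagonal orthogonal matrix $\Theta$, the pair $(\Theta T'\Theta^\top,\Theta z)$ has the law of $(T',z)$. Hence $v^0$ is uniform on $\mathbb S$.

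Now take $\Theta$ Haar distributed on this group and independent of everything else. Let $v^1$ be $\Theta^\top$ times a measurably chosen maximizer of $\|\Theta T'\Theta^\top v\|$ over $\mathbb S$. Since $\Theta T'\Theta^\top$ is independent of $\Theta$, the vector $v^1$ is also uniform on $\mathbb S$. It maximizes $\|T'v\|$ over $\mathbb S$.

By Lemmas A.3(b) and A.4(c), with probability tending to one,
$$\|v^0-T^{-1}z\|\le K\varepsilon,\qquad\|Tv^1\|\ge1-K\varepsilon.\tag{16}$$

**Step 2: the regression problem.** Fix a large odd integer $q$, so that eventually $q\le k$. Let $\eta_1,\dots,\eta_q$ be equally spaced from $-(q/p)^{1/2}$ to $(q/p)^{1/2}$. Let $F=(f_1,\dots,f_k)$ have orthonormal columns. The columns of $X$ are
$$X_l=f_1-\delta\eta_lf_2+\delta^2f_l\,1(l\ge3)\quad(l\le q),\qquad X_l=f_l\quad(l>q).$$
They form a basis of the range of $F$. As $\delta\to0$, we have $\delta^{-1}(I-P_{\{l\}})f_1\to\eta_lf_2$. Choose $\delta=\delta_n>0$ so that the error is at most $n^{-2}$ for all $l\le q$.

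Let $\mathcal N$ consist of the models $M=(\{l_1\},\dots,\{l_p\})$ with all $l_i\le q$. Put $a(M)=(\eta_{l_1},\dots,\eta_{l_p})^\top$. We take
$$\Gamma_*=n^2\delta^{-1}f_1\mathbf 1_p^\top+F\Xi.$$
If $\|\Xi\|_F=O(n)$ and $\Lambda^{\pm1}$ are bounded, then uniformly over $\mathcal N$,
$$L_n(M)^{1/2}=n^2\|\Lambda^{-1}a(M)\|+O_p(n),\qquad R_n(M)^{1/2}=n^2\|\Lambda^{-1}a(M)\|+O(n).\tag{17}$$

The matrix $\Xi$ will prevent $P_FY$ from revealing anything about $\Lambda$. Let $W$ be $k\times p$ with independent $N(0,K_\varepsilon^2)$ entries. Let $H_0$ be a uniformly distributed $m\times p$ matrix with orthonormal columns. Take them independent of each other and of all earlier variables, and set
$$Y=n^2\delta^{-1}f_1\mathbf 1_p^\top+FW+m^{1/2}F_\perp H_0\hat\Lambda^\top.$$
On $\{\|\Lambda\|\le K_\varepsilon\}$, split $W=\Xi+W'$ into conditionally independent matrices with independent rows $N(0,K_\varepsilon^2I-\Sigma_*)$ and $N(0,\Sigma_*)$, respectively.

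The matrix $m^{1/2}H_0T^\top$ is standard Gaussian. Hence, given $(\Lambda,z,\Xi)$ on this event, $Y$ follows the model of Section 2.1. Moreover, $S=\hat\Lambda\hat\Lambda^\top$, and Lemma A.4(b) shows that $(v^0,v^1)$ is independent of $Y$.

**Step 3: the good model.** Let $M^0\in\mathcal N$ minimize $\|a(M)-\Lambda z\|$. Given $\Lambda$ with $\|\Lambda\|\le K_\varepsilon$, the coordinates of $\Lambda z$ are centered normal with variances $O(1/p)$.

Rounding within the grid contributes at most $q/(q-1)^2$ to $E\|a(M^0)-\Lambda z\|^2$. Coordinates outside the grid contribute at most $(p/q)\sum_iE(\Lambda z)_i^4=O(1/q)$. The distance to the grid is a Lipschitz function of $z$, so its variance is $O(1/p)$.

For large fixed $q$, it follows that $\|a(M^0)-\Lambda z\|\le\varepsilon/K_\varepsilon$ with probability tending to one. Since $\hat\Lambda^{-1}=T^{-1}\Lambda^{-1}$, (16) gives, with probability tending to one,
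$$\big|\|\Lambda^{-1}a(M^0)\|-\rho_*^{-1/2}\big|\le2\varepsilon,\qquad\|\hat\Lambda^{-1}a(M^0)-v^0\|\le K\varepsilon.\tag{18}$$

**Step 4: a bad model is ranked ahead of it.** Given $Y$, the criterion orders $\mathcal N$. Fix $\gamma\in(0,1)$. Let $\mathcal B(Y)$ be the shortest initial segment of this order with $\Pr(M^0\in\mathcal B\mid Y)\ge\gamma$. With probability at least $1-\gamma$, the model $M^0$ is either the last element of $\mathcal B$ or outside $\mathcal B$.

Let $\mathcal V(Y)$ be the set of points of $\mathbb S$ within $K\varepsilon$ of $\{\hat\Lambda^{-1}a(M):M\in\mathcal B\}$. The vector $v^0$ is uniform and independent of $Y$. By (18), $\mathcal V$ therefore has uniform measure at least $\gamma/2$ with probability tending to one.

By the Poincaré inequality on a product of spheres, the distance to $\mathcal V$ has variance $O(1/p)$ under the uniform measure. This distance vanishes on $\mathcal V$. Since $v^1$ is also uniform and independent of $Y$, its distance to $\mathcal V$ tends to zero in probability.

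Thus, with probability tending to one, some $M^1\in\mathcal B$ satisfies $\|\hat\Lambda^{-1}a(M^1)-v^1\|\le(K+1)\varepsilon$. By (16),
$$\|\Lambda^{-1}a(M^1)\|=\|T\hat\Lambda^{-1}a(M^1)\|\ge1-K_1\varepsilon,$$
where $K_1$ depends only on $c$. For small $\varepsilon$, (18) shows that $M^1\ne M^0$. So $M^1$ precedes $M^0$ with probability at least $1-\gamma-o(1)$.

Define the list
$$\mathcal M_n=\{M^0\}\cup\{M\in\mathcal N:\|\Lambda^{-1}a(M)\|\ge1-K_1\varepsilon\}.$$
It depends only on $(\Lambda,z)$. Since $\gamma$ is arbitrary, $\Pr(\hat M_n\ne M^0)\to1$.

**Step 5: fixing the parameters.** With probability tending to one, $\|\Lambda^{\pm1}\|\le K_\varepsilon$, $\|\Xi\|_F\le2K_\varepsilon n$, and the first inequality in (18) holds. By averaging, we can choose deterministic values of $(\Lambda,z,\Xi)$ that satisfy these bounds and along which $\Pr(\hat M_n\ne M^0)\to1$.

By (17), both $L_n(\hat M_n)/L_n(M_L^*)$ and $L_n(\hat M_n)/R_n^*$ are then at least
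$$\frac{(1-K_1\varepsilon)^2}{(\rho_*^{-1/2}+2\varepsilon)^2}-o_p(1).$$
As $\varepsilon$ is arbitrary, part (b) of the theorem follows.

Finally, $\omega_n=0$, $\|A(M)\|\le K_\varepsilon^2$, $\#(\mathcal M_n)\le q^p$, and all candidate risks are of exact order $n^4$. This proves part (a). □

### A.6 Proof of Theorem 4.2

Use the design of Step 2 with $\Lambda=I$ and $\Xi=O$. Uniformly over $\mathcal N$,
$$n^{-4}MC_p^{(p)}(M)=\alpha_p\,a(M)^\top S^{-1}a(M)+o_p(1).$$
The top eigenvalue of $S$ tends in probability to $(1+\sqrt c)^2$. Its unit eigenvector, given a random sign, is uniform on the sphere, and so lies within $o_p(1)$ of an $N(0,I/p)$ vector.

As in Step 3, for large $q$ this eigenvector is within $\varepsilon$ of some $a(M^1)$ with probability tending to one. Then
$$\|a(M^1)\|\ge1-\varepsilon,\qquad n^{-4}MC_p^{(p)}(M^1)\le\rho_0^{-1}+K\varepsilon.$$

Choose a deterministic $M^0$ with $\|a(M^0)\|^2\to\rho_0^{-1}+2K\varepsilon$. This can be done by using the grid values $0$ and $(q/p)^{1/2}$ in suitable proportions. By Lemma A.1, $n^{-4}MC_p^{(p)}(M^0)$ has the same limit in probability.

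Take
$$\mathcal M_n=\{M^0\}\cup\{M\in\mathcal N:\|a(M)\|\ge1-\varepsilon\}.$$
Then $\Pr(\hat M_n\ne M^0)\to1$. By (17), both ratios in Step 5 are at least $(1-\varepsilon)^2/(\rho_0^{-1}+2K\varepsilon)-o_p(1)$. The conditions in part (a) are verified as in Step 5. □
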